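# The minimax steady-state error of multiplier feedback for nonsmooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerone, Fosson, Pirrera, Re and Regruto treat the proximal gradient iteration as a plant and impose linear constraints on it by feedback linearization. Their closed loop is exponentially stable, but its equilibrium is in general not the constrained minimizer. We ask how close any controller can bring this plant to the minimizer, and we compute the worst-case distance exactly. A static feedback attains it, and on a planar example no input sequence does better. For small step size $\mu$ this distance is of order $\mu$, against $\sqrt\mu$ for feedback linearization. We also prove that the proximal gradient map determines the cost, measured from its minimum, up to the sharp factor $(1-\mu m_f)/(1-\mu L_f)$. This factor is exactly the best approximation ratio obtainable from complete knowledge of the plant.

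## 1. Introduction

In controlled multipliers optimization, the Lagrange multipliers are the inputs of a dynamical system and the constraint residual is its output. The work [1] applies this idea to composite problems in discrete time. Its plant takes one proximal gradient step and then adds the multiplier term, and its controller is obtained by feedback linearization (FL). An attractive feature is that the constraints are imposed from outside on an unmodified unconstrained solver.

This architecture has a price: the regulated equilibria need not be optimal. Methods that act between the gradient step and the proximal step, such as [2, 3], avoid the problem, but they need separate access to the two steps.

Errors of this kind are known for particular algorithms. Sequential proximal schemes are classically run with vanishing steps [4], and [5] studies when two proximal maps compose exactly. In federated optimization, [6, 7] analyze the displaced fixed points of local methods, and [8] identifies the loss caused by averaging after a proximal step. The recent work [9] gives sharp bias bounds for local proximal updates on smooth costs. The impossibility theorem of [10] concerns a whole class of splittings, but not the size of their error. To our knowledge, the following question has not been considered.

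*What is the least error that any controller of the proximal gradient plant can guarantee?*

Our answer has two parts. First, we find the exact minimax distance to the solution and a controller that attains it (Theorem 1). We also find the exact worst-case error of FL, which is optimal for just one step size (Theorem 2). With decreasing steps, our controller has error $O(1/N)$ after $N$ iterations, whereas FL cannot improve on $1/\sqrt N$.

Second, we ask how much of the problem can be read from the plant. A proximal map determines a convex function up to a constant [11], and [12] sharpens this fact. A proximal gradient map does not determine the cost. We find the exact ambiguity (Theorem 3) and the resulting limits on arbitrary estimators (Theorem 4).

**Outline.** Sec. 2 describes the problem and the plant. Sec. 3 contains the controller, the lower bounds, and the Polyak–Łojasiewicz (PŁ) case. Sec. 4 gives examples, and Sec. 5 lists what remains open.

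**Notation.** The norm $\|\cdot\|$ is Euclidean, $C^\dagger$ is the pseudoinverse of $C$, and $\iota_{\mathcal K}$ is the indicator function of $\mathcal K$. The conjugate of $\phi$ is $\phi^*$, and $x^+$ is the successor of a state $x$. The components of $u$ in $\ker C$ and $\operatorname{Im}C^\top$ are $u_\parallel$ and $u_\perp$.

## 2. Problem statement and Background

The problem of interest is
$$\min_{x\in\mathbb R^n}\ F(x)\doteq f(x)+g(x)\qquad\text{s.t.}\quad h(x)\doteq Cx+d=0. \tag{1}$$
Fix $0<m_f<L_f$ and $\Lambda>0$, and put $\kappa=L_f/m_f$. We call (1) *admissible* if the following assumptions hold. The dimensions are arbitrary.

**Assumption 1.** The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**Assumption 2.** The function $f$ is $m_f$-strongly convex, and $\nabla f$ is $L_f$-Lipschitz.

**Assumption 3.** The rows of $C$ are independent. The solution $x^\star$ has a multiplier $\lambda^\star$ with $-C^\top\lambda^\star\in\nabla f(x^\star)+\partial g(x^\star)$ and $\|C^\top\lambda^\star\|\le\Lambda$.

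The bound $\Lambda$ fixes the scale of the problem. We write $\mathcal C=\{x:h(x)=0\}$, and $\hat x=\mathcal P_{\mathcal C}(x)$ for the projection of $x$ onto $\mathcal C$. The symbol $\min F$ always means the unconstrained minimum.

Throughout, $0<\mu<2/L_f$ and $\mu\le1/m_f$. The second condition follows from the first when $\kappa\ge2$. We set
$$a=\mu m_f,\quad b=\mu L_f,\quad c=\frac{a+b}2,\quad r=\frac{b-a}2,\quad \gamma=1-c,\quad \delta=(1-a)(1-b).$$
Then $\delta=\gamma^2-r^2$ and $|\gamma|+r<1$.

### 2.1 Proximal operators

Let $\phi=\frac12\|\cdot\|^2+\mu g$. The map $\operatorname{prox}_{\mu g}=\nabla\phi^*$ is firmly nonexpansive [11]. The proximal gradient map is
$$\Pi(x)=\operatorname{prox}_{\mu g}(x-\mu\nabla f(x)).$$

**Lemma 1.** *Let $u=x-x'$. The inequality*
$$\|p\|^2\le\gamma\langle u,p\rangle+r\|u\|\|p\|+\mu\langle\nu,p\rangle \tag{2}$$
*holds in each of the following cases:*

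*(i) $p=\Pi(x)-\Pi(x')$ and $\nu=0$;*

*(ii) $p=\Pi(x)-x'$ and $-\nu\in\nabla f(x')+\partial g(x')$.*

**Proof.** In both cases $p$ is the difference of the values of $\operatorname{prox}_{\mu g}$ at $x-\mu\nabla f(x)$ and at $x'-\mu\nabla f(x')-\mu\nu$. Apply firm nonexpansiveness, and use that $x\mapsto\mu\nabla f(x)-cx$ is $r$-Lipschitz by Assumption 2. ∎

In particular, $\Pi$ is a contraction with factor $|\gamma|+r$.

### 2.2 Feedback control of the Lagrange multipliers

The plant of [1] is
$$x^+=\Pi(x)-\mu C^\top\lambda,\qquad y=h(x). \tag{3}$$
The invertible change of input $\lambda=\mu^{-1}(CC^\top)^{-1}(h(\Pi(x))-v)$ turns it into
$$x^+=\mathcal P_{\mathcal C}(\Pi(x))+C^\dagger v,\qquad y^+=v. \tag{4}$$
FL generates $v$ by a linear controller that drives $y$ to zero. Whenever $y\to0$, system (4) is a contraction with a vanishing perturbation. The state then tends to the unique fixed point $x_{\rm FL}$ of $\mathcal P_{\mathcal C}\circ\Pi$.

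Corollary 1 of [1] identifies $x_{\rm FL}$ with $x^\star$. However, an equilibrium of (3) satisfies
$$-C^\top\lambda\in\nabla f(x)+\partial g(x+\mu C^\top\lambda),$$
where $f$ and $g$ are differentiated at different points. Sec. 4.1 gives a Lasso problem with $x_{\rm FL}\ne x^\star$. The stability result [1, Theorem 1] is unaffected.

The two points do coincide under the condition $\mathcal P_{\mathcal C}\circ\operatorname{prox}_{\mu g}=\operatorname{prox}_{\mu(g+\iota_{\mathcal C})}$ of [1, Assumption 4]. This condition is restrictive. Its right side at $w$ depends only on $w_\parallel$, hence so does $(\nabla\phi^*(w))_\parallel$. Thus $\phi^*$ is a function of $w_\parallel$ plus a function of $w_\perp$, and by conjugation so is $g$.

## 3. Proposed approach

To improve on $x_{\rm FL}$, a controller must leave a nonzero output at equilibrium. We therefore let the state settle off $\mathcal C$ and use $\hat x$ as the estimate of $x^\star$. This estimate always satisfies the equality constraints, and $\|\hat x-x^\star\|\le\|x-x^\star\|$.

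For $s>0$ define
$$A(s)=c-\frac12\Big(r^2s+\frac1s\Big),\qquad B(s)=1+\frac{\delta s}2 .$$
We have $A(1/r)=a$ and $B(1/r)\ge1-r/2>1/2$. Hence both functions are positive on a nonempty bounded interval. On that interval $\log(AB)$ is strictly concave and tends to $-\infty$ at the endpoints.

From now on, $s$ is the unique maximizer of $AB$ on this interval, and $A,B$ are the values there. Stationarity gives
$$r^2-s^{-2}=\delta A/B. \tag{5}$$
The minimax constant will be
$$E\doteq\frac1{2\sqrt{AB}}\le\frac1{\sqrt{2a}}. \tag{6}$$
Our controller is
$$v=\theta\,h(x)-(1-\theta)\,\sigma\,h(\Pi(x)),\qquad \sigma=\gamma s,\qquad 
\theta=\begin{cases}\gamma\sigma/(2B),&b<1,\\0,&b\ge1.\end{cases} \tag{7}$$
Its two gains depend only on $a$ and $b$. Like FL, it evaluates $\Pi$ once per iteration.

**Remark 1.** For $b<1$, the law (7) makes $y$ a leaky integral of $-h(\Pi(x))$, in the spirit of the Peaceman–Rachford method [13]. For consensus constraints and $\theta=0$, it has the form of the relaxed initialization of [14]. Our analysis uses quadratic constraints, as in [15]. What is new is the choice of gains and its optimality among all inputs.

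### 3.1 Convergence analysis: strongly convex case

Let $\omega=1-r^2s/2$, so that $B=\omega+\gamma\sigma/2$, and define
$$S(u,p)=\omega\|p\|^2-\gamma\langle u,p\rangle-\frac1{2s}\|u\|^2 .$$
Since $r\|u\|\|p\|\le\frac1{2s}\|u\|^2+\frac{r^2s}2\|p\|^2$, inequality (2) implies
$$S(u,p)\le\mu\langle\nu,p\rangle. \tag{8}$$
Direct expansion gives, for all $z,q$,
$$S(z-\sigma q,\,z+q)=A\|z\|^2+2B\langle z,q\rangle+B\|q\|^2. \tag{9}$$

**Theorem 1.** *(i) For every admissible problem, the closed loop (4), (7) has a globally exponentially stable equilibrium $x_e$, and*
$$\|\hat x_e-x^\star\|\le E\mu\Lambda .$$
*(ii) There is an admissible problem in $\mathbb R^2$ such that, for every initial state and every input sequence of (3),*
$$\lim_{k\to\infty}\|\hat x_k-x^\star\|=E\mu\Lambda .$$

Part (ii) covers nonlinear, time-varying and randomized controllers, even those that know $x^\star$.

**Proof.** *Stability.* For two states $x,x'$, let $u=x-x'$ and $p=\Pi(x)-\Pi(x')$. The difference of their successors satisfies
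$$u^+_\parallel=p_\parallel,\qquad u^+_\perp=\theta u_\perp-(1-\theta)\sigma p_\perp .$$

If $b\ge1$, then $\delta\le0$. Hence $|\gamma|\le r$, and $s\le1/r$ by (5). Thus $|\sigma|\le1$, and $\|u^+\|\le\|p\|\le(|\gamma|+r)\|u\|$.

If $b<1$, then $\gamma>0$ and
$$w_1\doteq\omega-\frac\gamma2=A+\frac\gamma2+\frac1{2s}>A>0 .$$
Therefore $\omega>0$ and $1-\theta=\omega/B\in(0,1)$. With $\zeta=\gamma/(2\omega)\in(0,1)$, completing the square gives
$$S(u,p)=\omega\|p-\zeta u\|^2-\frac B{2\omega s}\|u\|^2. \tag{10}$$
Moreover, $u^+_\perp=-(\omega\sigma/B)(p_\perp-\zeta u_\perp)$. Setting $w_2=B^2/(\omega\sigma^2)$, we obtain
$$S(u_\perp,p_\perp)=w_2\big(\|u_\perp^+\|^2-\theta\|u_\perp\|^2\big).$$
For the other component, $2\langle u_\parallel,p_\parallel\rangle\le\|u_\parallel\|^2+\|p_\parallel\|^2$ gives
$$S(u_\parallel,p_\parallel)\ge w_1\|u^+_\parallel\|^2-(w_1-A)\|u_\parallel\|^2 .$$
The two left sides add up to $S(u,p)$, which is nonpositive by (8). So the closed loop contracts the norm $(w_1\|u_\parallel\|^2+w_2\|u_\perp\|^2)^{1/2}$ by the factor $\rho$, where
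$$\rho^2=\max\{1-A/w_1,\ \theta\}<1. \tag{11}$$
In both cases, Banach's theorem provides $x_e$ and its exponential stability.

*Upper bound.* Let $z=\hat x_e-x^\star$ and $q=(\Pi(x_e)-x^\star)_\perp$. The equilibrium equations give $\Pi(x_e)-x^\star=z+q$ and $x_e-x^\star=z-\sigma q$. Apply (8) and (9) with $x'=x^\star$ and $\nu=C^\top\lambda^\star$. Since $z$ is orthogonal to $q$ and to $\nu$,
$$A\|z\|^2+B\|q\|^2\le\mu\Lambda\|q\|. \tag{12}$$
Hence $A\|z\|^2\le\mu^2\Lambda^2/(4B)$, which proves (i).

*Lower bound.* Write $x=(\eta,y)\in\mathbb R^2$. For $t>0$, $e=(1,t)$, and a symmetric orthogonal matrix $R$, consider
$$f(x)=\frac1{2\mu}x^\top(cI-rR)x-\Lambda y,\qquad g=\iota_{\mathbb Re},\qquad h(x)=y. \tag{13}$$
This problem is admissible, with $x^\star=0$ and $\lambda^\star=\Lambda$. The first component of (3) is
$$\eta^+=\frac{\langle(\gamma I+rR)e,\,x\rangle+\mu\Lambda t}{1+t^2}. \tag{14}$$

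Take $t=\sqrt{A/B}$. By (5),
$$s^{-2}+\gamma^2t^2=r^2(1+t^2). \tag{15}$$
So we can choose a reflection $R$ with $rRe=(1/s,-\gamma t)$. Then (14) becomes
$$\eta^+=\frac{(\gamma+1/s)\,\eta+\mu\Lambda t}{1+t^2}.$$
This equation contains neither $y$ nor $\lambda$, so $\eta$ is an uncontrollable mode. It is stable, because $|\gamma+1/s|=\|(\gamma I+rR)e\|<\|e\|<1+t^2$.

By (5) again, $c+t^2-1/s=A+Bt^2=2A$. Therefore
$$\lim_{k\to\infty}\eta_k=\frac{\mu\Lambda t}{c+t^2-1/s}=\frac{\mu\Lambda t}{2A}=E\mu\Lambda. \tag{16}$$
Since $\hat x_k=(\eta_k,0)$, this proves (ii). ∎

The same family of problems gives the exact error of FL.

**Theorem 2.** *The maximum of $\|x_{\rm FL}-x^\star\|$ over admissible problems is $E_{\rm FL}\,\mu\Lambda$, where*
$$E_{\rm FL}=\max_{t>0}\frac t{c+t^2-r\sqrt{1+t^2}}\in\Big[\frac1{2\sqrt a},\frac1{\sqrt{2a}}\Big].$$
*Moreover, $E_{\rm FL}=E$ if and only if $\mu=2/(m_f+L_f)$.*

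**Proof.** The denominator lies between $a+t^2/2$ and $a+t^2$, which gives the stated interval.

Let $u=x_{\rm FL}-x^\star$ and $p=\Pi(x_{\rm FL})-x^\star$, so that $p_\parallel=u$. If $u\ne0$, put $t=\|p_\perp\|/\|u\|$. Then (2) gives
$$\big(c+t^2-r\sqrt{1+t^2}\big)\|u\|\le\mu\Lambda t .$$
For any $t>0$, equation (14) shows that equality holds for problem (13) with $Re=(\|e\|,0)$.

If $\gamma\ne0$, then (15) gives $1/s<r\sqrt{1+t^2}$ at $t=\sqrt{A/B}$, and (16) yields $E<E_{\rm FL}$. If $\gamma=0$, then (7) is $v=0$, so $x_e=x_{\rm FL}$ and Theorem 1 gives equality. ∎

Thus the worst-case error of FL is of order $\Lambda\sqrt{\mu/m_f}$. The next lemma shows that the optimal error is of order $\mu$. It also bounds the rate of (7), to be compared with the factor $1-a$ for $\mathcal P_{\mathcal C}\circ\Pi$.

**Lemma 2.** *Let $b<1$. Then*
$$E\le\frac{b-a}{(1-a)\sqrt{2ab}}\le\sqrt{\frac\kappa2},\qquad \lim_{\mu\to0}E=\frac{\kappa-1}{2\sqrt\kappa}. \tag{17}$$
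*Also $\omega\ge w_1\ge1/2$. If $\kappa\ge4$, then $\rho^2\le1-a$.*

**Proof.** Here $\delta>0$ and $4AB=4A+2\delta sA$. As functions of $s$, the term $A$ has maximum $a$ at $1/r$, and $2sA$ has maximum $ab/r^2$ at $c/r^2$. Both are strictly concave, so $1/r\le s\le c/r^2$. Evaluation at $c/r^2$ gives the first inequality below, and the two maxima give the second:
$$\frac{\delta ab}{r^2}+\frac{2ab}c\le E^{-2}\le\frac{\delta ab}{r^2}+4a .$$
The limit in (17) follows. Since $c<1$, the left side is at least $ab(\gamma^2+r^2)/r^2\ge ab(1-a)^2/(2r^2)$. Together with $b-a\le b(1-a)$, this proves (17).

Next, $w_1=(1+c-r^2s)/2\in[1/2,(1+a)/2]$. Let $\kappa\ge4$, so that $a<1/4$ and $c<5/8$. Both $A$ and $\omega/B$ decrease with $s$ on $[1/r,c/r^2]$. Hence
$$\frac A{w_1}\ge\frac{2ab}{(a+b)(1+a)}\ge\frac{32}{25}a,\qquad 
1-\theta\ge\frac{(2-c)r^2}{2r^2+\delta c}\ge\frac{(2-c)r^2}c\ge\frac{11}8\cdot\frac9{10}a .$$
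The second chain uses $r\le c$, $2r+\delta\le1$, and $r^2/c=a(\kappa-1)^2/(2\kappa+2)$. Both bounds exceed $a$. ∎

The gap between the two controllers persists when the step size varies.

**Corollary 1.** *(i) Let $\kappa\ge4$ and $x_0\in\mathcal C$. In stage $j=1,2,\dots$, run (7) for $\lceil3\kappa2^j\rceil$ steps with $\mu_j=2^{-j}/L_f$, using $v=0$ in the last step. If a stage ends at time $N$, then*
$$\|x_N-x^\star\|\le\Big(\frac{8\kappa}N\Big)^2\|x_0-x^\star\|+\frac{24\sqrt\kappa\,\Lambda}{m_fN}.$$
*(ii) For every $N\ge1$ there are an admissible problem and $x_0\in\mathcal C$, with $\|x_0-x^\star\|=\Lambda/m_f$, on which FL started from $v=0$ satisfies*
$$\|x_N-x^\star\|\ge\frac{\Lambda}{3m_f\sqrt N}$$
*for every sequence of step sizes in $(0,1/m_f]$.*

**Proof.** (i) Each stage starts in $\mathcal C$, and its last input does not affect its final estimate. Let $\varepsilon_j$ be the error after stage $j$.

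By (12), $\|q\|\le\mu_j\Lambda/B$. Hence $(w_2/w_1)\|\sigma q\|^2\le\mu_j^2\Lambda^2/(\omega w_1)\le4\mu_j^2\Lambda^2$. By Lemma 2, the stage contracts the weighted norm by a factor of at most $\exp(-3/2)<1/4$. Therefore
$$\varepsilon_j\le E\mu_j\Lambda+\tfrac14\big(\varepsilon_{j-1}+(E+2)\mu_j\Lambda\big)\le\tfrac14\varepsilon_{j-1}+\tfrac32\sqrt\kappa\,\mu_j\Lambda .$$
Induction gives $\varepsilon_j\le4^{-j}\varepsilon_0+3\sqrt\kappa\mu_j\Lambda$. Finally, $N\le8\kappa2^j$.

(ii) Take (13) with $R=I$ and $t=N^{-1/2}$. This problem does not depend on $\mu$. From $x_0=(\Lambda/m_f,0)$, FL keeps $y=v=0$, and
$$\eta_{k+1}=\frac{(1-\mu_km_f)\eta_k+\mu_k\Lambda t}{1+t^2}.$$
Induction gives $\eta_k\ge(1+t^2)^{-k}\,t\Lambda/m_f$, and $(1+1/N)^N<3$. ∎

The constant $E$ is not tied to equality constraints. It can be attained for any third convex term, such as the indicator of a convex set, while still using $f$ and $g$ only through $\Pi$.

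**Corollary 2.** *Let Assumptions 1–2 hold with $b<1$, and let $H$ be closed, proper and convex. Suppose that $\nu\in\partial H(x^\star)$, $-\nu\in\nabla f(x^\star)+\partial g(x^\star)$ and $\|\nu\|\le\Lambda$. Define an iteration by*
$$(1-\zeta)z+(1+\zeta\sigma)q=\Pi(x)-\zeta x,\qquad 2Bq\in\mu\,\partial H(z),\qquad x^+=z-\sigma q .$$
*Then $z$ converges exponentially to a point within $E\mu\Lambda$ of $x^\star$.*

**Proof.** The pair $(z,q)$ is obtained from one proximal evaluation of $H$, and it is a Lipschitz function of $x$. For two states, define $u,p,u^+$ as before, and let $\Delta z,\Delta q$ be the corresponding differences. Then $\Delta z+\Delta q-\zeta u^+=p-\zeta u$, and $\langle\Delta z,\Delta q\rangle\ge0$. By (8)–(10),
$$\frac B{2\omega s}\big(\|u\|^2-\|u^+\|^2\big)=S(u^+,\Delta z+\Delta q)-S(u,p)\ge A\|\Delta z\|^2+B\|\Delta q\|^2\ge\frac{\|u^+\|^2}{1/A+\sigma^2/B}.$$
So the iteration is a contraction.

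At its fixed point, $\Pi(x)=z+q$. Monotonicity of $\partial H$ gives $\langle2Bq-\mu\nu,\,z-x^\star\rangle\ge0$. Hence (8) and (9) yield (12) with $z-x^\star$ in place of $z$. ∎

### 3.2 Information contained in the plant

Theorem 1 limits where the state can go. One might still hope to compute $x^\star$ from a model of the plant. We therefore ask how far $\Pi$ determines $F$. For $b<1$, let
$$\chi=\frac{1-a}{1-b}.$$

**Theorem 3.** *Let $b<1$. If $(f,g)$ and $(\tilde f,\tilde g)$ satisfy Assumptions 1–2 and have the same map $\Pi$, then*
$$\chi^{-1}(F-\min F)\le\tilde F-\min\tilde F\le\chi\,(F-\min F)\quad\text{on }\mathbb R^n. \tag{18}$$
*The constant $\chi$ is the smallest possible.*

**Proof.** We use the known difference-of-convex form of the iteration (see, e.g., [16]). With $\psi=\frac12\|\cdot\|^2-\mu f$, we have $\mu F=\phi-\psi$ and $\Pi=\nabla\phi^*\circ\nabla\psi$.

The function $\psi$ is $(1-b)$-strongly convex and $(1-a)$-smooth. Thus $\nabla\psi$ is onto, and $\operatorname{Im}\Pi=\operatorname{dom}\partial g$. This set lies between $\operatorname{dom}g$ and its relative interior. Hence $\operatorname{dom}g$ and $\operatorname{dom}\tilde g$ have the same closure and the same relative interior $U$.

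Define
$$D(z,x)=\phi(z)+\phi^*(\nabla\psi(x))-\langle\nabla\psi(x),z\rangle=\phi(z)-\phi(\Pi(x))-\langle\nabla\psi(x),z-\Pi(x)\rangle\ge0,$$
and define $\tilde D$ in the same way. We compare both with a quantity that depends only on $\Pi$.

Fix $z\in U$ and $x\in\mathbb R^n$. Solve the globally Lipschitz equation
$$\dot\xi=z-\Pi(\xi),\qquad\xi(0)=x,$$
and put $W=\int_0^\infty\|\dot\xi\|^2\,d\tau$. The curve $w=\nabla\psi(\xi)$ is locally Lipschitz. Almost everywhere,
$$-\frac d{d\tau}D(z,\xi)=\langle z-\Pi(\xi),\dot w\rangle=\langle\dot\xi,\dot w\rangle\in\big[(1-b)\|\dot\xi\|^2,\ (1-a)\|\dot\xi\|^2\big]. \tag{19}$$

Since $D\ge0$, we have $W<\infty$. So $p_j=\Pi(\xi(\tau_j))\to z$ along some sequence $\tau_j\to\infty$. For large $j$, both $p_j$ and $2p_j-z$ lie in $U$, on which $\phi$ is continuous. As $w(\tau_j)\in\partial\phi(p_j)$,
$$D(z,\xi(\tau_j))\le\phi(z)-2\phi(p_j)+\phi(2p_j-z)\to0 .$$
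Integrating (19) now gives $(1-b)W\le D(z,x)\le(1-a)W$.

The same $W$ serves for $\tilde D$, so $\tilde D(z,x)\le\chi D(z,x)$ for $z\in U$. This extends to all $z\in\operatorname{dom}g$, because a closed proper convex function equals its limit along any segment issuing from the relative interior of its domain [17, Theorem 7.5].

For $z\in\operatorname{dom}g$ and $p=\Pi(z)$,
$$\mu\big(F(z)-F(p)\big)=D(z,z)+\big[\psi(p)-\psi(z)-\langle\nabla\psi(z),p-z\rangle\big].$$
The bracket lies between $\frac{1-b}2\|p-z\|^2$ and $\frac{1-a}2\|p-z\|^2$, and the same holds for $\tilde\psi$. Hence
$$\tilde F(z)-\tilde F(\Pi(z))\le\chi\big(F(z)-F(\Pi(z))\big).$$
Sum this inequality along the orbit of $z$. The proximal gradient method converges in value, so $\tilde F(\Pi^k(z))\to\min\tilde F$. This gives the right inequality in (18), which is trivial outside $\operatorname{dom}g$. The left inequality follows by symmetry.

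For sharpness, let $M\ge0$ and consider the scalar pairs
$$(f_0,g_0)=\Big(\frac{L_f}2u^2,\ M|u|\Big),\qquad (f_1,g_1)=\Big(\frac{m_f}2u^2,\ \chi M|u|+\frac{\chi-1}{2\mu}u^2\Big). \tag{20}$$
For both, $\Pi(u)$ is the soft thresholding of $(1-b)u$ at level $\mu M$. Since $a+\chi-1=\chi b$, we have $f_1+g_1=\chi(f_0+g_0)$. ∎

An *estimator* is any rule that assigns a point $X\in\mathcal C$ to the data $(\Pi,C,d)$. It may use $\mu,m_f,L_f,\Lambda$ and unlimited computation.

**Theorem 4.** *(i) Every estimator has $\|X-x^\star\|\ge E\mu\Lambda/(2\sqrt2)$ on some admissible problem in $\mathbb R^2$.*

*(ii) Let $b<1$. There is an estimator such that*
$$F(X)-\min F\le\chi\,\big(F(x^\star)-\min F\big)$$
*on every admissible problem. No estimator achieves a smaller constant in all dimensions.*

**Proof.** (i) We construct two separable problems with the same plant. In the first coordinate, both use the pair $(m_fu^2/2,\,0)$.

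If $b<1$, put $b'=b$, and use in the second coordinate the two pairs (20) with $M=0$. If $b\ge1$, put $b'=1$ and $1/\chi=0$, and use instead $(u^2/(2\mu),0)$ and $(u^2/(2\mu),\iota_{\{0\}})$.

Let $\ell=\mu\Lambda/\sqrt{a+b'}$, $C=[\sqrt a\ \ \sqrt{b'}]$ and $d=-\ell(1+1/\chi)$. The two solutions are
$$\frac{\ell(1+1/\chi)}2\Big(\frac1{\sqrt a},\frac1{\sqrt{b'}}\Big)\qquad\text{and}\qquad\ell\Big(\frac1{\sqrt a},\frac1{\chi\sqrt{b'}}\Big).$$
Their multipliers are $-\ell(1+1/\chi)/(2\mu)$ and $-\ell/\mu$, so both problems are admissible.

The distance between the solutions is $\mu\Lambda(1-1/\chi)/(2\sqrt{ab'})$. This is at least $E\mu\Lambda/\sqrt2$, by (17) if $b<1$ and by (6) otherwise. An estimator returns the same point for both problems, so it misses one solution by at least half this distance.

(ii) Let $\Phi$ be the pointwise supremum of $\tilde F-\min\tilde F$ over all pairs that satisfy Assumptions 1–2 and have the map $\Pi$. It is closed and strongly convex, and it depends only on $\Pi$. By Theorem 3,
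$$F-\min F\le\Phi\le\chi(F-\min F).$$
Let $X$ minimize $\Phi$ over $\mathcal C$. Then
$$F(X)-\min F\le\Phi(X)\le\Phi(x^\star)\le\chi\big(F(x^\star)-\min F\big).$$

For the lower bound, consider $n$ separable problems in $\mathbb R^n$. Problem $j$ uses $(f_0,g_0)$ in coordinate $j$ and $(f_1,g_1)$ in the others, with $M=\Lambda/(2\sqrt n)$. The constraint requires the coordinates to sum to $\epsilon>0$. All these problems have the same plant and satisfy $\min F=0$.

For small $\epsilon$, the solution of problem $j$ is $\epsilon$ times the $j$th basis vector, with multiplier $-(M+L_f\epsilon)$. The problem is then admissible, and its optimal value is $M\epsilon+L_f\epsilon^2/2$.

Some coordinate $j$ of $X$ is at most $\epsilon/n$. In problem $j$ we therefore have $F(X)\ge\chi M\epsilon(1-1/n)$. Let $\epsilon\to0$ and then $n\to\infty$. ∎

Consequently, complete knowledge of the plant can improve on the worst-case distance of (7) by a factor of at most $2\sqrt2$.

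### 3.3 Convergence analysis: proximal PŁ condition

We now assume only that $\nabla f$ is $L_f$-Lipschitz and that $g$ satisfies Assumption 1. Following [18], $F$ satisfies the proximal PŁ condition if it has a minimizer and, for some $\alpha>0$ and all $x\in\operatorname{dom}g$,
$$-\frac1\mu\min_z\Big\{\langle\nabla f(x),z-x\rangle+\frac{\|z-x\|^2}{2\mu}+g(z)-g(x)\Big\}\ge\alpha\big(F(x)-\min F\big).$$
For $b\le1$, this implies $F(\Pi^k(x))\to\min F$ [18, Theorem 5].

Theorem 2 of [1] assumes this condition for $f+(g+\iota_{\mathcal C})$, together with the compatibility condition recalled in Sec. 2.2. Without compatibility, the plant need not be stabilizable.

**Theorem 5.** *(i) For each $b\in(0,1]$ there is a problem such that $f+(g+\iota_{\mathcal C})$ satisfies the proximal PŁ condition, but (3) diverges for every input sequence and every initial state outside a hyperplane.*

*(ii) Let $b<1$. If $F$ and $\tilde F$ satisfy the proximal PŁ condition and have the same map $\Pi$, then (18) holds with $\chi=(1+b)/(1-b)$.*

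**Proof.** (i) Let $t=b/2$, $e=(1,t)$ and $\vartheta=\sqrt{b^2(1+t^2)-t^2}>t^2$. Choose a reflection $R$ with $bRe=(\vartheta,-t)$. For $x=(\eta,y)$, take $f(x)=-\frac{L_f}2x^\top Rx$, $g=\iota_{\mathbb Re}$ and $h(x)=y$. As in (14), for every input,
$$\eta^+=\frac{1+\vartheta}{1+t^2}\,\eta ,$$
which diverges unless $\eta_0=0$.

Append a free coordinate $u$ and add $L_fu^2/2$ to $f$. This leaves the dynamics of $\eta$ unchanged. The constrained cost equals $L_fu^2/2$ on the line $\eta=y=0$ and $+\infty$ elsewhere, so it satisfies the PŁ condition for every $\alpha\in(0,L_f]$.

(ii) The proof of Theorem 3 uses Assumption 2 only for the curvature bounds on $\psi$ and for convergence in value. The former hold with $a=-b$, and the latter follows from the PŁ condition. ∎

## 4. Numerical results

### 4.1 Equality-constrained Lasso

Take $f(x)=\frac12\|x\|^2$, $g(x)=\|x\|_1$, $C=[1\ \ 2]$ and $d=-1$. The solution is $x^\star=(0,1/2)$, with $\lambda^\star=-3/4$. For $0<\mu<2/7$,
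$$x_{\rm FL}=\frac{(3\mu,\ 2-\mu)}{4+\mu},\qquad \Pi(x_{\rm FL})=\frac{(0,\ 2-7\mu)}{4+\mu}.$$
Indeed, the first point is feasible, and it differs from the second by a multiple of $C^\top$. The limit of FL is thus neither optimal nor sparse.

### 4.2 Worst-case errors

The table evaluates the formulas of Theorems 1 and 2 for $m_f=1$, $L_f=9$ and $\Lambda=1$.

| $\mu$ | $0.2$ | $0.1$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|---|
| FL | 0.282 | 0.176 | 0.0505 | 0.0158 | 0.00500 |
| Controller (7) | 0.282 | 0.150 | 0.0136 | 0.00134 | 0.000133 |

The first column is the step $2/(m_f+L_f)$, at which the two errors coincide.

## 5. Conclusions

The least steady-state error that multiplier feedback can guarantee on the proximal gradient plant is exactly $E\mu\Lambda$. An uncontrollable mode forces this error, and a feedback with two scalar gains attains it. The plant also loses information: it determines the cost only up to the factor $\chi$, which is exactly the best approximation ratio of any estimator.

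Two questions remain open. The minimax distance for estimators is located only between $E\mu\Lambda/(2\sqrt2)$ and $E\mu\Lambda$. Step sizes in $(1/m_f,2/L_f)$, which exist only when $\kappa<2$, are not covered.
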